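# Overlapping Coalitions in Multi-Agent Systems: A Dimension Threshold for the Price of Anarchy of Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a system operator should choose which agents collaborate. Agents occupy points of a metric space and share resources only within a fixed range. Coalitions have bounded diameter, and each agent may join at most $M$ of them. We show that the best equilibrium guarantee, in the worst case over ranges, placements and games, is governed by the asymptotic dimension $d$ of the environment. With $d+1$ memberships per agent, the guarantee approaches one for arbitrary nonnegative local welfare, regardless of the number of agents. With $M\le d$ memberships and nondecreasing concave welfare, it is at most $d/(2d+1-M)$, however large the diameter bound. This value is exact for $M=d$, and is tight up to $O(\sqrt{\log(d+1)/d})$ for every $M\le d$. In the plane, one, two and three memberships give exactly $1/2$, $2/3$ and $1$. No common utility function chosen without knowledge of the action sets lowers the threshold $d+1$. The analysis rests on an exact formula for the price of anarchy of any collaboration set on any interaction graph, over nondecreasing concave welfare.

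## I. Introduction

Letting groups of agents choose their actions together is a compromise between centralized and distributed control. Ferguson, Paccagnan, Pradelski and Marden [1] model this with a common-interest game and a *collaboration set*, which lists the groups that may act jointly. For resource allocation games in which every group of at most $k$ agents may act, they compute the price of anarchy by a linear program. Their later work [2] adds results on dynamics and utility design.

That architecture is expensive. Each of the $n$ agents belongs to at least $\binom{n-1}{k-1}$ groups. Moreover, in covering games the guarantee tends to the non-collaborative value $1/2$ [3] whenever $k=o(n)$; see (3) below. Physical systems have more structure, since a robot or sensor shares tasks only with its neighbors. It is suggested in [1] that overlap between groups is valuable, but the choice of groups is not analyzed. We ask:

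(i) What is the efficiency of an arbitrary collaboration set on an arbitrary interaction graph?

(ii) How many coalitions must an agent join for local collaboration to replace a central planner, and what is achievable with fewer?

The closest work on (i) concerns distributed constraint optimization. There, local optima have been bounded for groups of limited size [4], groups of limited radius [5], and arbitrary families of groups [6]. The use of overlapping local regions for approximation goes back to Baker [7]. Hutchcroft, Rospuskova and Tamuz [8] show that amenability of a network characterizes when local coordination can be efficient. To our knowledge, the best guarantee under a limit on memberships has not been determined.

The answer to (ii) depends on Gromov's asymptotic dimension [9], [10]. It equals $d$ for $\mathbb R^d$ and $2$ for planar graphs [11]. We prove the following.

**Theorem 1 (Quantify PoA):** Over nondecreasing concave welfare, the price of anarchy of a collaboration set is exactly $1/(2-t)$, where $t$ measures how much the memberships of interacting agents overlap.

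**Theorem 2 (Optimize the collaboration set):** In dimension $d$, coalitions of bounded diameter approach optimality at every fixed interaction range if and only if agents may join $d+1$ of them. Below this threshold, we determine the best guarantee for nondecreasing concave welfare exactly when $d\le3$, and asymptotically as $d\to\infty$.

**Theorem 3 (Limits of utility design):** In covering games, a common utility that does not depend on the action sets reduces the worst-case loss by a factor of at most four. It does not lower the threshold.

| Environment | $d$ | $M=1$ | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|---|---|
| Line; trees | 1 | 1/2 | 1 | 1 | 1 |
| Plane; planar graphs | 2 | 1/2 | 2/3 | 1 | 1 |
| Three-dimensional space | 3 | 1/2 | 1/2 | 3/4 | 1 |
| Bounded-degree expanders | $\infty$ | 1/2 | 1/2 | 1/2 | 1/2 |

*Table I. The best guarantee (4) with $M$ memberships per agent, for nondecreasing concave welfare. Entries are limits as the permitted diameter grows, in the worst case over interaction ranges.*

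## II. Decision-Making Model

We write $[n]=\{1,\dots,n\}$. For a vector $x$ and a set of coordinates $S$, let $x(S)=\sum_{c\in S}x_c$. The *overlap* of two probability vectors is $\operatorname{ov}(x,y)=\sum_c\min\{x_c,y_c\}$.

### A. Collaborative Decision-Making

Each agent $i\in N=[n]$ has a finite action set $\mathcal A_i$, and a joint action $a$ yields welfare $W(a)\ge 0$. A *collaboration set* $\mathcal C$ is a finite family of nonempty subsets of $N$, called coalitions, whose union is $N$. We allow a coalition to be listed more than once. The *memberships* of agent $i$ are $\mathcal C_i=\{\Gamma\in\mathcal C:i\in\Gamma\}$.

A joint action $a$ is an *equilibrium* if
$$W(a)\ge W(a'_\Gamma,a_{-\Gamma})\quad\text{for all }\Gamma\in\mathcal C\text{ and all }a'_\Gamma .$$
Every maximizer of $W$ is an equilibrium. When $\mathcal C$ consists of all groups of size at most $k$, the equilibria are the $k$-strong Nash equilibria of [1].

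### B. Environments and Dimension

An *environment* $\mathcal X$ is a family of finite metric spaces. Each $X\in\mathcal X$ is a possible placement of the agents, with one agent per point. A collaboration set on $X$ is an *$(M,D)$-set* if every agent has at most $M$ memberships and every coalition has diameter at most $D$.

**Definition 1.** The *(asymptotic) dimension* of $\mathcal X$ is the least $d$ with the following property, or $\infty$ if there is none. For every $s>0$ there is a $D$ such that each $X\in\mathcal X$ has a cover by sets of diameter at most $D$, colored with $d+1$ colors, in which distinct sets of the same color are more than $s$ apart.

We use the following theorem of Gromov; see [10, Theorem 19] and [11, Section 1.8].

**Fact 1.** The dimension is at most $d$ if and only if, for every $s>0$, there is a $D$ such that each $X\in\mathcal X$ has a cover by sets of diameter at most $D$ in which every closed ball of radius $s$ meets at most $d+1$ sets.

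The finite subsets of $\mathbb R^d$ have dimension $d$, as do those of $\mathbb Z^d$. Under the shortest-path metric, trees have dimension $1$ and planar graphs have dimension $2$. Every proper minor-closed class has dimension at most $2$, and infinite families of bounded-degree expanders have dimension $\infty$ [11].

### C. Summary of Contributions

Theorem 1 turns the choice of a collaboration set into a geometric problem. Each agent distributes a unit of weight over at most $M$ coalitions, and neighbors should make similar choices. For $M=d+1$, standard partitions of unity solve this problem.

The main work concerns $M\le d$. We show that too good a guarantee would yield a cover of lower dimension. We then give a construction that matches this bound asymptotically, by rounding a partition of unity to $M$ nonzero weights per agent.

## III. Resource Allocation Problems

### A. Definition

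There is a finite set $\mathcal R$ of resources with values $v_e\ge0$, and each action is a subset of $\mathcal R$. With $|a|_e$ denoting the number of agents that use $e$, the welfare is
$$W(a)=\sum_{e\in\mathcal R}v_e\,w(|a|_e),$$
where $w(0)=0$ and $w(j)>0$ for $j\ge1$. The game is *concave* if $w$ is nondecreasing and concave. It is a *covering game* if $w(j)=1$ for all $j\ge1$.

A game is *on* a graph $H$ with vertex set $N$ if any two agents that can use a common resource are adjacent in $H$. Define
$$\operatorname{PoA}(H,\mathcal C)=\inf\frac{W(a)}{\max_{a'}W(a')},\tag{1}$$
where the infimum is over concave games on $H$ with positive optimum, and over their equilibria $a$. Define $\operatorname{PoA}^{\rm all}(H,\mathcal C)$ in the same way, allowing every $w$.

### B. Price of Anarchy

A *weighting* $\varphi$ gives each agent $i$ a probability vector $\varphi_i$ on $\mathcal C$ that is supported on $\mathcal C_i$. Let
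$$t(H,\mathcal C)=\max_\varphi\ \min_{ij\in E(H)}\operatorname{ov}(\varphi_i,\varphi_j),\tag{2}$$
with $t=1$ if $H$ has no edges. This is a linear program of size polynomial in $n$ and $|\mathcal C|$. The weighting is used only in the analysis, so the agents need not know it.

**Theorem 1.** *For every graph $H$ and collaboration set $\mathcal C$, with $t=t(H,\mathcal C)$,*
$$\operatorname{PoA}(H,\mathcal C)=\frac1{2-t}.$$
*A covering game attains this ratio. Moreover, suppose that each coalition best responds at the rings of its own independent rate-one Poisson clock. Then in every concave game on $H$, from any initial state, the expected welfare at time $\tau$ is at least $(1-e^{-\tau})/(2-t)$ times the optimum.*

All proofs are in the appendix. As an example, let $H$ be complete, with $n\ge2$, and let $\mathcal C$ consist of all groups of size at most $k$. Every weighting satisfies $\sum_{j\ne i}\operatorname{ov}(\varphi_i,\varphi_j)\le k-1$. Uniform weights on the groups of size $k$ give every pair overlap $(k-1)/(n-1)$. The covering curve computed numerically in [1] is therefore
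$$\frac{n-1}{2n-k-1}.\tag{3}$$
In contrast, if a single adjacent pair shares no coalition, then $t=0$ and the guarantee is $1/2$. On a connected graph, splitting the agents into two or more disjoint teams thus gains nothing in the worst case.

### C. Collaboration Design

Let $H_r(X)$ join the agents of $X$ that are at distance at most $r$. The operator knows $r$ and $X$, but not the game. The diameter bound $D$ may be arbitrarily large, but it may not grow with the size of the system. The best guarantee with $M$ memberships is
$$\rho_M=\inf_{r>0}\ \sup_{D>0}\ \inf_{X\in\mathcal X}\ \max_{(M,D)\text{-sets }\mathcal C}\operatorname{PoA}(H_r(X),\mathcal C).\tag{4}$$
Define $\rho_M^{\rm all}$ in the same way from $\operatorname{PoA}^{\rm all}$. When $\mathcal X$ consists of all finite subsets of $\mathbb R^d$, rescaling shows that every range $r$ gives the same value.

**Theorem 2.** *Let $\mathcal X$ have dimension $d\in\{1,2,\dots\}\cup\{\infty\}$, and let $M$ be a positive integer.*

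*(a) If $M\ge d+1$, then $\rho_M=\rho_M^{\rm all}=1$. If $M\le d$, then $\rho_M^{\rm all}=0$.*

*(b) If $M\le d<\infty$, then*
$$\max\left\{\frac M{d+1},\ \frac d{2d+1-M}-40\sqrt{\frac{\ln(d+1)}{d+1}}\right\}\le\rho_M\le\frac d{2d+1-M}.$$
*In particular, $\rho_d=d/(d+1)$.*

*(c) If $d>M^2-M$, which includes $d=\infty$, then $\rho_M=1/2$. If $M>40\sqrt{(d+1)\ln(d+1)}$, then $\rho_M>1/2$.*

Table I follows directly. The upper bound in (b) is exactly (3) with $n=d+1$ and $k=M$. The curve of [1] therefore also limits arbitrarily large spatial systems, with dimension in place of population and memberships in place of coalition size. By (c), collaboration first helps at about $\sqrt d$ memberships, up to a factor $O(\sqrt{\log d})$.

The construction in (a) has costs that do not depend on $n$. In $\mathbb R^d$, rescaling one cover gives $D=O_d(s)$ in Definition 1. The proof then achieves loss $\epsilon$ with diameter $O_d(r/\epsilon)$. At bounded density, the coalitions have bounded size. In concave games, Theorem 1 shows that an expected loss of $2\epsilon$ is reached after each agent has joined at most $(d+1)\ln(1/\epsilon)$ group decisions in expectation.

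### D. Utility Design

The operator may also ask coalitions to maximize a common utility $U$ in place of $W$. Call a design *oblivious* if $U(a)$ is any function of $H$, $\mathcal C$, the resources, their values and the chosen subsets $a_1,\dots,a_n$, but does not depend on the action sets. This includes the common local rules $\sum_e v_eu(|a|_e)$ of [1]. It also includes rules that distinguish agents or are not additive over resources.

Let $\rho_M^{\rm des}$ be (4) for covering games, with the operator choosing both $\mathcal C$ and an oblivious design.

**Theorem 3.** *(a) For every $H$, $\mathcal C$ and oblivious design, some covering game on $H$ has an equilibrium whose welfare is at most $1-(1-t(H,\mathcal C))/4$ times the optimum.*

*(b) If $\mathcal X$ has dimension $d$, with $M\le d<\infty$, and $\alpha=M/(d+1)$, then*
$$\rho_M^{\rm des}\le1-(1-\alpha)^{1/\alpha}.$$

*Both bounds also hold when each coalition has its own oblivious utility, provided that these utilities are invariant under value-preserving permutations of the resources and give every covering game on the graph an equilibrium.*

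Without design, the loss is at most $1-t$. By (a), design therefore reduces the worst-case loss by a factor of at most four.

Part (b) is asymptotically sharp at both ends. As $\alpha\to0$, it tends to $1-1/e$, which Gairing's rule [12] achieves without collaboration. At $M=d$, it leaves a loss of at least $(d+1)^{-1-1/d}$, compared with $1/(d+1)$ without design.

## Conclusion

Coalitions of bounded diameter can replace a central planner at every fixed interaction range exactly when agents may join more coalitions than the dimension of their environment. Neither a larger diameter bound nor an oblivious common utility makes up for a missing membership. For $2<M<d\le M^2-M$, we have determined $\rho_M$ only within the bounds of Theorem 2. Its exact value in that range remains open, as does the exact value of $\rho_M^{\rm des}$ below the threshold.

## References

[1] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative coalitions in multi-agent systems: Quantifying the strong price of anarchy for resource allocation games," arXiv:2308.08045, 2023.

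[2] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative decision-making and the k-strong price of anarchy in common interest games," arXiv:2311.01379, 2023.

[3] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *FOCS*, 2002.

[4] J. P. Pearce and M. Tambe, "Quality guarantees on k-optimal solutions for distributed constraint optimization problems," in *IJCAI*, 2007.

[5] C. Kiekintveld, Z. Yin, A. Kumar, and M. Tambe, "Asynchronous algorithms for approximate distributed constraint optimization with quality bounds," in *AAMAS*, 2010.

[6] M. Vinyals, E. Shieh, J. Cerquides, J. A. Rodriguez-Aguilar, Z. Yin, M. Tambe, and E. Bowring, "Quality guarantees for region optimal DCOP algorithms," in *AAMAS*, 2011.

[7] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, 1994.

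[8] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[9] M. Gromov, "Asymptotic invariants of infinite groups," in *Geometric Group Theory*, vol. 2, Cambridge University Press, 1993.

[10] G. Bell and A. Dranishnikov, "Asymptotic dimension," *Topology Appl.*, 2008; arXiv:math/0703766.

[11] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott, "Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces," *J. Eur. Math. Soc.*; arXiv:2012.02435.

[12] M. Gairing, "Covering games: Approximation through non-cooperation," in *WINE*, 2009.

[13] Z. Chase, S. Moran, and A. Yehudayoff, "Replicability and stability in learning," arXiv:2304.03757, 2023.

[14] R. Aharoni, M. Chudnovsky, and A. Kotlov, "Triangulated spheres and colored cliques," *Discrete Comput. Geom.*, 2002.

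[15] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, 1952.

[16] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, 1982.

[17] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

## Appendix

### Proof of Theorem 1

We average over deviations, as is standard for local optima [2], [4], [6], and then use duality to construct a matching game. Let $\mathcal S$ be the family of nonempty subsets of coalitions.

*1) Averaging deviations.* Given a weighting $\varphi$, let $\Gamma_u=\{i:\varphi_i(\Gamma)>u\}$, which is a subset of $\Gamma$. Define a measure on $\mathcal S$ by
$$\lambda(S)=\sum_{\Gamma\in\mathcal C}\int_0^1\mathbf 1[\Gamma_u=S]\,du.$$
For nonempty $K\subseteq N$,
$$\lambda\{S\supseteq K\}=\sum_\Gamma\min_{i\in K}\varphi_i(\Gamma),\qquad\lambda\{S\cap K\ne\emptyset\}=\sum_\Gamma\max_{i\in K}\varphi_i(\Gamma).\tag{5}$$
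Let $o$ be optimal. For any joint action $a$, let $g_\Gamma(a)\ge0$ be the largest improvement available to $\Gamma$. Then
$$\sum_\Gamma g_\Gamma(a)\ge\sum_S\lambda(S)\big[W(o_S,a_{-S})-W(a)\big].\tag{6}$$
Now take $\varphi$ optimal in (2). By (5), $\lambda\{S\ni i\}=1$ for all $i$, and $\lambda\{S\ni i,\ S\not\ni j\}\le1-t$ for adjacent $i,j$.

*2) The guarantee.* On $\{0,\dots,n\}$, a nondecreasing concave $w$ with $w(0)=0$ is a nonnegative combination of the functions $\min\{\cdot,b\}$ for $b\in[n]$.

Fix $b$ and a resource $e$. List $\min\{|a|_e,b\}$ distinct users of $e$ under $a$ as $i_1,i_2,\dots$. List $\min\{|o|_e,b\}$ distinct users under $o$ as $j_1,j_2,\dots$. For $\ell\in[b]$, set $F_\ell(S)=1$ if $i_\ell$ exists and is outside $S$, or if $j_\ell$ exists and is in $S$. Otherwise set $F_\ell(S)=0$.

Different indices $\ell$ are witnessed by different users of $e$ under $(o_S,a_{-S})$. Hence
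$$\sum_\ell F_\ell(S)\le\min\{|(o_S,a_{-S})|_e,\,b\},$$
with equality at $S=\emptyset$ and $S=N$.

The sum $\sum_S\lambda(S)[F_\ell(S)-F_\ell(\emptyset)]$ equals $1$ if only $j_\ell$ exists, $-1$ if only $i_\ell$ exists, and $0$ if neither exists. If both exist, they are equal or adjacent, so the sum is at least $-(1-t)$. In every case it is at least $F_\ell(N)-(2-t)F_\ell(\emptyset)$.

Summing over $\ell$, $b$ and $e$ with their nonnegative coefficients, (6) gives
$$\sum_\Gamma g_\Gamma(a)\ge W(o)-(2-t)W(a).\tag{7}$$
The left side vanishes at an equilibrium, which proves the guarantee.

Under the Poisson dynamics, the expected welfare $f(\tau)$ satisfies $f'=\mathbb E\sum_\Gamma g_\Gamma\ge W(o)-(2-t)f$. Since $f(0)\ge0$ and $2-t\ge1$, the bound at time $\tau$ follows.

*3) A matching game.* Assume $t<1$, since otherwise there is nothing to prove. Consider the linear program that minimizes $h$ over nonnegative measures $\lambda$ on $\mathcal S$, subject to
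$$\lambda\{S\ni i\}\ge1\ \text{ for all }i,\qquad\lambda\{S\ni i,\ S\not\ni j\}\le h\ \text{ for all ordered adjacent pairs }(i,j).$$
Step 1 shows that its value is at most $1-t$.

Conversely, take a feasible $(\lambda,h)$ and let $m_i=\lambda\{S\ni i\}\ge1$. Assign each $S$ to one coalition containing it. Let $\varphi_i(\Gamma)$ be the mass of the sets $S\ni i$ assigned to $\Gamma$, divided by $m_i$. For adjacent agents with $m_i\ge m_j$,
$$\operatorname{ov}(\varphi_i,\varphi_j)\ge\frac{\lambda\{S\ni i,j\}}{m_i}\ge\frac{m_i-h}{m_i}\ge1-h.$$
So the value is exactly $1-t$.

By duality, there are $p_i\ge0$ and $y_{ij}\ge0$, the latter indexed by ordered adjacent pairs, such that
$$\sum y_{ij}=1,\qquad p(N)=1-t,\qquad p(S)\le\sum_{i\in S,\,j\notin S}y_{ij}\quad\text{for all }S\in\mathcal S.\tag{8}$$

Form a covering game with resources $e_{ij}$ of value $y_{ij}$ and $e_i$ of value $p_i$. Agent $i$ has the two actions $a_i=\{e_{ij}\}_j$ and $o_i=\{e_{ji}\}_j\cup\{e_i\}$. This game is on $H$.

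When $S\in\mathcal S$ switches from $a$ to $o$, the welfare gains $p(S)$ and loses $\sum_{i\in S,j\notin S}y_{ij}$. By (8), $a$ is an equilibrium. Finally, $W(a)=1$ and $W(o)=2-t$. ∎

### Lemmas for Theorems 2 and 3

For finite $d$, write $q=d+1$. The first lemma is the standard partition of unity of a cover; compare [10].

**Lemma 1.** *Let $\mathcal X$ have finite dimension $d$, and let $s,\eta>0$. There is a $D_0$ such that each $X\in\mathcal X$ has a $q$-colored family $\mathcal V$ of nonempty sets of diameter at most $D_0$, and probability vectors $\theta_i$ on $\mathcal V$, with these properties:*

- *$\theta_i(V)>0$ exactly when $i\in V$;*
- *distinct sets of the same color are more than $s$ apart;*
- *$\|\theta_i-\theta_j\|_1\le\eta$ whenever $\operatorname{dist}(i,j)\le s$.*

*Proof.* Let $L=\max\{s,4qs/\eta\}$. Take a cover from Definition 1 with separation $3L$ and diameters at most $D'$. For each nonempty set $Y$ of the cover, let $f_Y(i)=\max\{0,1-\operatorname{dist}(i,Y)/L\}$ and $V=\{i:f_Y(i)>0\}$. These sets have diameter at most $D_0=D'+2L$, and those of one color are more than $L$ apart.

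Each vector $f(i)=(f_Y(i))_Y$ has at most $q$ nonzero entries, and its entries sum to at least $1$. If $\operatorname{dist}(i,j)\le s$, then $\|f(i)-f(j)\|_1\le2qs/L$. Passing to $\theta_i=f(i)/\|f(i)\|_1$ at most doubles this distance. ∎

The next lemma is the obstruction. Its counting step resembles the passage from global stability to list replicability in [13].

**Lemma 2.** *Let $\mathcal X$ have dimension exactly $d$, with $1\le d<\infty$, and let $\gamma>0$. There is a $D_0$ such that, for every $D$, some $X\in\mathcal X$ has $\mathcal V$ and $\theta$ as in Lemma 1 with the following property.*

*Let $\mathcal C$ be any collaboration set on $X$ with diameters at most $D$. For each $V\in\mathcal V$, let $\xi_V$ be any probability vector on the coalitions that meet $V$. Then, for some agent $i$, every entry of $\psi_i=\sum_V\theta_i(V)\xi_V$ is less than $1/q+\gamma$.*

*Proof.* The dimension exceeds $d-1$. By Fact 1, there is an $s$ with this property: for every $D'$, some $X$ has no cover by sets of diameter at most $D'$ in which each $s$-ball meets at most $d$ sets. Apply Lemma 1 with this $s$ and $\eta=\gamma/2$ to obtain $D_0$. Given $D$, choose $X$ for $D'=D+2D_0$.

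Suppose that every $i$ has a coalition $\Gamma(i)$ with $\psi_i(\Gamma(i))\ge1/q+\gamma$. Partition the agents according to $\Gamma(i)$. Agent $i$ is within distance $D_0$ of $\Gamma(i)$, so each part has diameter at most $D'$.

If $\operatorname{dist}(i,j)\le s$, then $\|\psi_i-\psi_j\|_1\le\gamma/2$, and so $\psi_j(\Gamma(i))>1/q$. At most $d$ entries of $\psi_j$ exceed $1/q$. The $s$-ball around $j$ therefore meets at most $d$ parts, contradicting the choice of $X$. ∎

The construction needs a fine cover of a cube whose cells have few predecessors. Triangulations with a similar property are used in [14]. We give a direct construction with boxes.

**Lemma 3.** *For every $q$ and $\eta>0$, the cube $[0,1]^q$ is the union of a finite list of closed boxes with sides at most $\eta$, each of which meets at most $q(q+1)$ earlier boxes.*

*Proof.* We prove a stronger statement by induction on $q$. Given any finite $F\subset(0,1)$, we also find a finite $Z\subset(0,1)\setminus F$ such that each point $x$ lies in at most $1+|\{c:x_c\in Z\}|$ boxes. The case $q=0$ is trivial.

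Take a list $\mathcal P_1$ and a set $Z_1$ for $(q-1,\eta,F)$. No point lies in more than $q$ of these boxes. By compactness, there is a positive $\eta'\le\eta$ such that every box with sides at most $\eta'$ meets at most $q$ boxes of $\mathcal P_1$. Take a list $\mathcal P_2$ and a set $Z_2$ for $(q-1,\eta',F\cup Z_1)$.

Cut the last coordinate into closed intervals of length at most $\eta$, at a finite set $Z_3$ of points outside $F$. Use $\mathcal P_1$ over the odd intervals and $\mathcal P_2$ over the even ones. List the odd layers first, keeping the order within each layer.

A box meets at most $(q-1)q$ earlier boxes in its own layer. It meets at most $2q$ earlier boxes in other layers. The total is at most $q(q+1)$.

Set $Z=Z_1\cup Z_2\cup Z_3$. A point that lies in one layer satisfies the multiplicity bound by induction. A point that lies in two layers has $x_q\in Z_3$. Since $Z_1\cap Z_2=\emptyset$, it lies in at most
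$$2+|\{c<q:x_c\in Z_1\cup Z_2\}|\le1+|\{c:x_c\in Z\}|$$
boxes. ∎

### Proof of Theorem 2

Let $t_M$ be (4) with $t$ in place of $\operatorname{PoA}$. By Theorem 1, $\rho_M=1/(2-t_M)$. Steps 1 and 2 prove (a). Steps 3–5 prove (b) and the second claim of (c). Step 6 proves the first claim of (c).

*1) Sufficiency of $d+1$ memberships.* Given $r$, apply Lemma 1 with $s=r$ and $\eta<1/q$. Use $\mathcal C=\mathcal V$, which is a $(q,D_0)$-set, with the weighting $\theta$.

The possible users $K$ of a resource $e$ form a clique, so at most one set of each color meets $K$. If $K\ne\emptyset$, then (5) gives $\lambda\{S\supseteq K\}\ge1-q\eta$ and $\lambda\{S\cap K\ne\emptyset\}\le1+q\eta$.

Sets that miss $K$ do not affect $e$. Since $w\ge0$, the contribution of $e$ to the right side of (6) is at least
$$(1-q\eta)\,v_ew(|o|_e)-(1+q\eta)\,v_ew(|a|_e).$$
Hence $\operatorname{PoA}^{\rm all}\ge(1-q\eta)/(1+q\eta)$. Let $\eta\to0$.

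*2) Necessity for arbitrary welfare.* Suppose that a clique $K$ lies in no coalition. Let each agent of $K$ choose between a private resource and one common resource, all of value $1$. Give the other agents only the empty action. Set $w(j)=1$ for $1\le j<|K|$, and $w(j)=\Lambda$ for $j\ge|K|$. Choosing the private resources is an equilibrium, with ratio at most $|K|/\Lambda$. Letting $\Lambda\to\infty$ gives $\operatorname{PoA}^{\rm all}=0$.

Now suppose that $\rho_M^{\rm all}>0$, and take $r=2s$. Then there is a $D$ such that each $X$ has an $(M,D)$-set in which every $s$-ball lies in a coalition. Assign each agent to a coalition containing its $s$-ball. The resulting parts have diameter at most $D$. The $s$-ball around $j$ meets the part of $\Gamma$ only if $j\in\Gamma$, so it meets at most $M$ parts. Fact 1 gives $d\le M-1$.

*3) The upper bound.* Fix $\gamma>0$, apply Lemma 2, and let $r=2D_0$. Given $D$, take the resulting $X$ and any $(M,D)$-set on it. Let $\varphi$ be an optimal weighting, of value $t$. Choose a representative $i_V\in V$ for each $V$, and set $\xi_V=\varphi_{i_V}$. Let $i$ be the agent given by the lemma.

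Some $V_0$ has $\theta_i(V_0)\ge1/q$. Let $\mathcal T$ be the set of memberships of $i_{V_0}$, so that $|\mathcal T|\le M$ and $\xi_{V_0}(\mathcal T)=1$. For every $V\ni i$, the agents $i_V$ and $i_{V_0}$ are within distance $r$. Hence $\xi_V(\mathcal T)\ge\operatorname{ov}(\xi_V,\xi_{V_0})\ge t$. It follows that
$$\frac{1+dt}{q}\le\theta_i(V_0)+(1-\theta_i(V_0))\,t\le\psi_i(\mathcal T)<M\Big(\frac1q+\gamma\Big).$$
Letting $\gamma\to0$ gives
$$t_M\le\frac{M-1}{d},\tag{9}$$
which is the upper bound in (b).

*4) Reduction to rounding.* Let $M<q$, and let $\Delta$ be the probability simplex in $\mathbb R^q$. Call $\Phi:\Delta\to\Delta$ a *rounding of quality $t$* if:

- each $\Phi(\psi)$ has at most $M$ nonzero entries, all in the support of $\psi$;
- for some $\delta>0$, we have $\operatorname{ov}(\Phi(\psi),\Phi(\psi'))\ge t$ whenever $\|\psi-\psi'\|_1\le\delta$.

Such a rounding implies $t_M\ge t$. To see this, apply Lemma 1 with $s=r$ and $\eta=\delta$. Index $\theta_i$ by colors to obtain $\bar\theta_i\in\Delta$; this does not increase distances. Keep agent $i$ in its set of color $c$ only if $\Phi(\bar\theta_i)_c>0$, and give that membership weight $\Phi(\bar\theta_i)_c$. The nonempty sets that remain form an $(M,D_0)$-set. Two adjacent agents that use the same color use the same coalition, so their overlap is at least $t$.

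First let $\Phi$ keep $M$ largest coordinates and normalize them. We claim that it has every quality $t<1-(q-M)/M$. Otherwise, by compactness, there are two sequences that converge to the same $\psi$, have fixed retained index sets $I$ and $I'$, and have rounded overlaps below $t$.

Both $I$ and $I'$ index $M$ largest entries of $\psi$, so $\psi(I)=\psi(I')=b>0$. The set $I\setminus I'$ has at most $q-M$ elements, each of weight at most $b/M$. The limiting overlap is therefore
$$\frac{\psi(I\cap I')}{b}\ge1-\frac{q-M}{M},$$
a contradiction. This proves $\rho_M\ge M/q$.

*5) An asymptotically optimal rounding.* We show that
$$t_M\ge\frac Mq-40\sqrt{\frac{\ln q}{q}}.\tag{10}$$
Let $\epsilon=8\sqrt{q\ln q}/M$, so that the right side equals $(1-5\epsilon)M/q$. We may assume $\epsilon<1/5$. Put $m=M/(1+\epsilon)$. Then $m<q$ and $\epsilon^2m^2\ge40q\ln q$.

We use inverse-probability weights [15]. For $\psi\in\Delta$, define
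$$\pi_c=\min\Big\{1,\frac{\psi_c+1/q}{\nu}\Big\},\qquad z_c=\frac{\psi_c}{\pi_c},$$
where $\nu>0$ is the unique number for which $\sum_c\pi_c=m$. These quantities have three properties:

- $\pi$ and $z$ are continuous functions of $\psi$.
- We have $\nu\le2/m$. Hence $\psi_c\le z_c\le2/m$ whenever $\pi_c<1$.
- We have $\sum_c\pi_c\psi_c\ge m/q$. This is Chebyshev's sum inequality, since $\pi$ and $\psi$ are ordered alike.

Take the boxes of Lemma 3 with $\eta<1/q$, and keep those that meet $\Delta$. For each such box $B$, let $\psi^B$ be its lower corner, normalized to sum to one. The support of $\psi^B$ is contained in the support of every point of $B$. Write $\pi^B$ and $z^B$ for the corresponding vectors.

If $B$ and $B'$ meet, then $\|\psi^B-\psi^{B'}\|_1\le3q\eta$. By uniform continuity, we may choose $\eta$ small enough that, for all such pairs and all $I\subseteq[q]$,
$$\sum_{c\in I}\pi^B_c\min\{z^B_c,z^{B'}_c\}\ge\psi^{B'}(I)-\frac{\epsilon m}{q}.\tag{11}$$

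We go through the boxes in order and choose sets $I_B\subseteq[q]$ such that
$$|I_B|\le M,\qquad z^B(I_B)\le1+\epsilon,\qquad\psi^B(I_B)\ge(1-\epsilon)\frac mq,\tag{12}$$
and, for every earlier box $B'$ that meets $B$,
$$\sum_{c\in I_B\cap I_{B'}}\min\{z_c^B,z_c^{B'}\}\ge(1-3\epsilon)\frac mq.\tag{13}$$

To see that a choice exists, fix the earlier sets and put each $c$ in $I_B$ independently with probability $\pi^B_c$. The three quantities in (12) have means $m$, $1$, and at least $m/q$. By (11) and by (12) for $B'$, the sum in (13) has mean at least $(1-2\epsilon)m/q\ge m/(2q)$.

We apply the Chernoff bounds. Let $Y$ be a sum of independent nonnegative terms, each either constant or at most $b$. Then
$$\Pr[Y>(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/(3b)}\ \text{ if }\mathbb EY\le\mu,\qquad\Pr[Y<(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/(2b)}\ \text{ if }\mathbb EY\ge\mu.$$
Use $b=1$ for $|I_B|$ and $b=2/m$ for the other sums. Each condition then fails with probability at most $e^{-\epsilon^2m^2/(8q)}\le q^{-5}$. There are at most $q(q+1)+3<q^5$ conditions, so a valid $I_B$ exists.

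For $\psi\in\Delta$, pick a box $B\ni\psi$. Let $\Phi(\psi)$ be $z^B$ restricted to $I_B$ and normalized. This is well defined because $z^B(I_B)\ge\psi^B(I_B)>0$, and it satisfies the support conditions.

Choose $\delta$ smaller than the distance between any two disjoint boxes. Points within distance $\delta$ then use equal or meeting boxes. By (12) and (13), their rounded overlap is at least
$$\frac{1-3\epsilon}{(1+\epsilon)^2}\cdot\frac Mq\ge(1-5\epsilon)\frac Mq.$$
This proves (10).

Now $M/q\ge(M-1)/d$, and $1/(2-t)$ is increasing and $1$-Lipschitz for $t\le1$. So (10) gives the remaining bound in (b). Together with (a), it also gives the second claim of (c).

*6) When collaboration gains nothing.* Suppose that $\rho_M>1/2$. Then for every $r$ there is a $D$ such that each $X$ has an $(M,D)$-set in which any two agents within distance $r$ share a coalition. Uniform weights on the memberships give $t_M\ge1/M$.

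It suffices to show that $d$ is finite. Indeed, if $M\le d<\infty$, then (9) gives $d\le M^2-M$. If $M>d$, this inequality is immediate.

We use the skew Bollobás inequality [16]. It states that if $A_1,B_1,\dots,A_L,B_L$ are sets of size at most $M$, with $A_u\cap B_u=\emptyset$ for all $u$ and $A_u\cap B_v\ne\emptyset$ for all $u<v$, then $L\le\kappa:=\binom{2M}{M}$.

Fix $s$, and take a collaboration set as above for $r=(2\kappa+2)s$. For $0\le\ell\le2\kappa+2$, let $T_i(\ell)$ be the family of all sets of at most $M$ coalitions whose union contains the ball of radius $\ell s$ around $i$. These families decrease with $\ell$, and each contains $\mathcal C_i$.

At each strict decrease, choose $B\in T_i(\ell)\setminus T_i(\ell+1)$. Choose an agent $j$ within distance $(\ell+1)s$ of $i$ that $B$ does not cover, and put $A=\mathcal C_j$. Then $A$ is disjoint from $B$ and meets every later choice of $B$. Hence there are at most $\kappa$ strict decreases.

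It follows that some $c\in\{0,\dots,\kappa\}$ has $T_i(2c)=T_i(2c+2)$. Give $i$ one such color $c$ and the label $T_i(2c+1)$. If $i$ and $j$ both have color $c$ and $\operatorname{dist}(i,j)\le s$, then
$$T_i(2c+2)\subseteq T_j(2c+1)\subseteq T_i(2c),$$
so their labels agree.

Conversely, if $i$ and $j$ have the same label, then $\mathcal C_j$ belongs to the label of $i$ and so covers $i$. Thus $\operatorname{dist}(i,j)\le D$. Grouping the agents by color and label gives a cover as in Definition 1, so $d\le\kappa$. ∎

### Proof of Theorem 3

*1) Constructing a game.* We use independent partitions of the resources, in the manner of Feige's partition systems [17]. Take an indexed family of cliques $K$ of $H$, with weights $y_K\ge0$ that sum to one and a probability vector $x_K$ on each $K$.

Let $L=n+1$. For each $K$ and each $z\in K^L$, create a resource $(K,z)$ of value $y_K\prod_\ell x_K(z_\ell)$. For a label $\ell\in[L]$, let $a_i^\ell=\{(K,z):z_\ell=i\}$. Only members of $K$ can use $(K,z)$, so the games below are on $H$.

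A labeling $\sigma:N\to[L]$ defines the joint action $(a_i^{\sigma(i)})_i$. Its welfare is
$$1-\sum_Ky_K\prod_{\ell}\Big(1-x_K\big(K\cap\sigma^{-1}(\ell)\big)\Big).\tag{14}$$
Constant labelings cover every resource and have welfare $1$.

Call $\sigma$ *admissible* if each of its classes lies in a coalition. Injective labelings are admissible. The design is oblivious, so $U$ is determined before we specify the action sets. Choose an admissible $\sigma$ that maximizes $U$, and a label $*$ that $\sigma$ does not use. Give agent $i$ only the actions $a_i^{\sigma(i)}$ and $a_i^*$.

The optimum of this game is $1$. Every deviation by a coalition produces another admissible labeling, so $\sigma$ is an equilibrium.

For coalition-specific utilities, enlarge $L$ so that each coalition has $n+1$ labels of its own, and add one further label $*$. First let each agent use the labels of its coalitions. By assumption this game has an equilibrium $\sigma$, which is necessarily admissible. Now pass to the two-action game above.

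Swap the coordinate $*$ with an unused label of a coalition $\Gamma$. This permutes the resources, preserves their values, and fixes the joint action of $\sigma$. It maps each deviation of $\Gamma$ in the new game to a deviation of $\Gamma$ in the old game. So $\sigma$ remains an equilibrium.

*2) Part (a).* Assume $t<1$. Use the pairs $K=\{i,j\}$ with the weights $y_{ij}$ of (8), and let each $x_K$ be uniform. Summing (8) over the classes of $\sigma$ shows that the pairs with different labels have total weight at least $1-t$. Each such pair has product $1/4$ in (14). The welfare is therefore at most $1-(1-t)/4$.

*3) Part (b).* Choose $\gamma>0$ with $\alpha'=\alpha+M\gamma<1$. Apply Lemma 2 and let $r=D_0$, so that each $V\in\mathcal V$ is a clique. Given $D$, take the resulting $X$ and any $(M,D)$-set on it. By the minimax theorem,
$$\beta_V:=\max_\xi\min_{j\in V}\xi(\mathcal C_j)=\min_x\max_{\Gamma}x(V\cap\Gamma).$$
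Here $\xi$ ranges over probability vectors on the coalitions that meet $V$, and $x$ over probability vectors on $V$.

Use the maximizers $\xi_V$ in Lemma 2. The resulting agent $i$ satisfies
$$\min_V\beta_V\le\psi_i(\mathcal C_i)<\alpha'.$$
So some clique $V$ carries a probability vector $x$ that gives every coalition mass at most $\alpha'$.

Use this single clique in Step 1. The classes of $\sigma$ have masses $u_\ell\le\alpha'$ that sum to one. Concavity of $\ln(1-u)$ gives $1-u_\ell\ge(1-\alpha')^{u_\ell/\alpha'}$. By (14), the welfare is at most $1-(1-\alpha')^{1/\alpha'}$. Letting $\gamma\to0$ completes the proof. ∎
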